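# The optimal error of greedy algorithms for the random generalized assignment problem with a slack machine

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how close a greedy algorithm can come to the optimum of a Generalized Assignment Problem (GAP) with $n$ i.i.d. jobs and a fixed number of machines. By a greedy algorithm we mean any adaptive priority algorithm. We assume that the job data have a density bounded above and below on a box in which requirements start at zero, that the limiting LP-relaxation is strictly complementary, and that $r\ge1$ machines are binding while at least one is not. The best greedy algorithm then has additive error of exact order $n^{-4/7}$ in probability. The best class of $S$ greedy algorithms has error of exact order $n^{-4/7}S^{-3/(7r)}$. If each algorithm may keep $W\ge2$ partial solutions, as in beam search, the order is $n^{-2/3}W^{-1/3}S^{-1/(3r)}$. These formulas hold as long as they exceed $(\log n)^{r+7}/n$. The lower bounds allow unlimited computation and knowledge of the optimal dual multipliers. The theorem is proved for machines with several resources, and so also covers the uniform Knapsack and Multi-Knapsack Problems under strict complementarity.

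*Keywords*: Generalized Assignment Problem; Greedy heuristic; Priority algorithm; Beam search; Probabilistic analysis

## 1. Introduction

The *Generalized Assignment Problem* (GAP) asks for a cheapest way to distribute $n$ jobs over $m$ capacitated machines. We let machine $i$ own a set $R_i$ of resources. These sets are disjoint, and $R$ is their union. Placing job $j$ on machine $i$ costs $c_{ij}$ and uses $a_{kj}\in[0,1]$ units of each $k\in R_i$. The problem reads

$$
\begin{aligned}
\min\quad&\sum_{i=1}^m\sum_{j=1}^n c_{ij}x_{ij}\\
\text{s.t.}\quad&\sum_{j=1}^n a_{kj}x_{ij}\le b_k, && i=1,\dots,m;\ k\in R_i,\\
&\sum_{i=1}^m x_{ij}=1, && j=1,\dots,n,\\
&x_{ij}\in\{0,1\}, && i=1,\dots,m;\ j=1,\dots,n.
\end{aligned}
$$

The classical GAP of Ross and Soland [18] has one resource per machine. The Multi-Knapsack Problem has $m=2$, $R_2=\emptyset$, $c_{2j}=0$ and profits $-c_{1j}$.

Martello and Toth [14] gave a greedy heuristic for the GAP that orders the jobs by a measure of desirability. Romeijn and Romero Morales [17] turned it into a class of algorithms indexed by multipliers, as Rinnooy Kan, Stougie and Vercellis [16] had done for the Multi-Knapsack Problem. On random instances with spare capacity, the analysis in [17] gives additive error $O(1)$ with the optimal dual multipliers, and $o(n)$ with multipliers that depend only on the distribution. For the uniform Knapsack Problem more is known. The decreasing density heuristic has error of order $n^{-1/2}$ (Calvin and Leung [8]), and the best on-line algorithm has expected error of order $\log n$ (Lueker [13]). Particular rollout and beam search heuristics for knapsack and subset sum problems are studied in [9,15].

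The integrality gap is much smaller than these errors. For uniform data it is $O(\log^2n/n)$, by work of Lueker [12] and Dyer and Frieze [10,11]; see [6] for other distributions and [3] for exact algorithms. This leaves a basic question. How much of the error is due to the particular rules that have been tried, and how much to greediness itself?

The *priority algorithms* of Borodin, Nielsen and Rackoff [5] make the question precise. Alekhnovich et al. [2] extended the model to algorithms that keep $W$ partial solutions, where $W$ is called the width. Taking the best of $S$ algorithms corresponds to $\log_2S$ bits of advice [4,7]. These works prove worst-case bounds. We know of no earlier tight bound in these models for random assignment or knapsack problems.

In this paper we find the optimal error, in probability and up to constant factors, as a function of $n$, $S$ and $W$ (Theorem 4.7). The machines and resources are fixed. We need strict complementarity, a machine with slack, and a bounded density that is bounded below for small, nearly tied jobs (Assumptions 4.1–4.3). The two main cases are shown below. Each entry is valid while it is at least $(\log n)^{r+7}/n$.

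| Algorithms | GAP, $r$ binding machines | Multi-Knapsack, $r$ binding constraints |
|---|---|---|
| One greedy algorithm | $n^{-4/7}$ | $n^{-(r+3)/(r^2+3r+3)}$ |
| Best of $S$ greedy algorithms | $n^{-4/7}S^{-3/(7r)}$ | $(n^{r+3}S^{r+2})^{-1/(r^2+3r+3)}$ |
| Best of $S$ algorithms of width $W\ge2$ | $(n^2WS^{1/r})^{-1/3}$ | $(n^2WS)^{-1/(r+2)}$ |

Thus the decreasing density rule is not the best greedy algorithm even for the uniform Knapsack Problem, and keeping a second partial solution improves the exponent again. Under the same assumptions, a class of greedy algorithms that finds an exact optimum with constant probability needs $n^{r-o(1)}$ members (Corollary 4.13).

The exponent $4/7$ arises as follows. If the error is to be $\varepsilon$, only about $N=n\varepsilon$ jobs can be placed in more than one way. The last of them to go on a binding machine must fill it to within $\varepsilon$. For a given remaining capacity, such a job exists with probability about $N\varepsilon$. To try $K$ different remaining capacities, a greedy algorithm needs $K$ jobs of size about $1/K$ and desirability about $\varepsilon/K$. There are about $N/K^2$ such jobs, so $K\approx N^{1/3}$. The equation $N^{4/3}\varepsilon=1$ gives $\varepsilon=n^{-4/7}$.

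Section 2 collects two facts about the LP-relaxation, and Section 3 defines the algorithms. Section 4 presents the stochastic model, the lower bound and the matching algorithms. Section 5 summarizes. Three lemmas that use standard methods are proved in the appendix.

## 2. The LP-relaxation

Write $\xi_j=(c_j,a_j)$ for the data of job $j$, and $\xi=(c,a)$ for a generic job. We use $|\cdot|$ for the $\ell_1$-norm and $\|\cdot\|$ for the maximum norm. As in [17], a vector $\lambda\in\mathbb R^R_+$ defines pseudo-costs

$$f_\lambda(i,\xi)=c_i+\sum_{k\in R_i}\lambda_ka_k .$$

The *best machine* $i_\lambda(\xi)$ is the first one that minimizes the pseudo-cost. The *desirability* $\rho_\lambda(\xi)$ is the second smallest pseudo-cost minus the smallest. The *reduced cost* of a job on machine $i$ is $f_\lambda(i,\xi)-\min_{i'}f_\lambda(i',\xi)$. On every machine but the best, it is at least $\rho_\lambda(\xi)$.

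Let $v_\lambda(\xi)\in[0,1]^R$ be the load that results from placing $\xi$ on its best machine, and put $V(\lambda)=\sum_jv_\lambda(\xi_j)$.

Let $Z_n$ and $Z_n^{\rm LP}$ be the optimal values of the problem and of its LP-relaxation. The dual of the relaxation is

$$\max\Big\{\sum_jw_j-\lambda^\top b:\ w_j\le f_\lambda(i,\xi_j)\text{ for all }i,j,\ \ \lambda\ge0\Big\}.\tag{D}$$

We denote by $\lambda_n^*$ the $\lambda$-part of an optimal vertex of (D). If the relaxation is infeasible, we set $\lambda_n^*=0$.

For a feasible assignment $\sigma$ with load vector $y$, let $\operatorname{loss}_\lambda(\sigma)$ be the sum of its reduced costs plus $\lambda^\top(b-y)$. All these terms are non-negative.

**Lemma 2.1.** *We have $\operatorname{cost}(\sigma)-Z_n^{\rm LP}\le\operatorname{loss}_\lambda(\sigma)$, with equality for $\lambda=\lambda_n^*$.*

**Proof.** The loss equals $\operatorname{cost}(\sigma)-\big(\sum_j\min_if_\lambda(i,\xi_j)-\lambda^\top b\big)$. Apply LP duality. □

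**Lemma 2.2.** *We have $|\rho_\lambda(\xi)-\rho_{\lambda'}(\xi)|\le|\lambda-\lambda'|$. If $\rho_\lambda(\xi)>|\lambda-\lambda'|$, then $i_{\lambda'}(\xi)=i_\lambda(\xi)$.*

**Proof.** Since the sets $R_i$ are disjoint, the difference of two pseudo-costs changes by at most $|\lambda-\lambda'|$. Moreover, $\rho_\lambda(\xi)=\max_i\min_{i'\ne i}(f_\lambda(i',\xi)-f_\lambda(i,\xi))$. □

## 3. Classes of greedy algorithms

### 3.1. The general scheme

An *algorithm of width $W$* has the following form.

*Step* 0: Start with a list that contains only the empty assignment.

*Step* 1: Choose a priority function on the space $\mathbb R^m\times[0,1]^R$ of all conceivable jobs. Receive the unseen job of highest priority, with ties going to the smallest index.

*Step* 2: Form a new list of at most $W$ assignments. Each is obtained from a member of the old list by placing the new job on some machine.

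*Step* 3: If unseen jobs remain, go to Step 1. Otherwise return the cheapest feasible member of the list.

The choices may be arbitrary measurable functions of $n$, $b$, the distribution of the jobs, the sequence of jobs seen so far, and independent random bits. An *informed* algorithm also knows $\lambda_n^*$ from the start. A *greedy algorithm* is an algorithm of width 1.

A *class* $\mathcal A$ of size $S$ consists of $S$ algorithms that are run separately on the instance. Its value $Z_n^{\mathcal A}$ is the least cost returned, and its *error* is $Z_n^{\mathcal A}-Z_n$. Both are infinite if no feasible solution is returned.

The heuristic of [14] with weights $f_\lambda$ is a greedy algorithm when $\lambda$ is fixed, and an informed one when $\lambda=\lambda_n^*$. (The variant analyzed in [17] may put a job back after inspecting it, so it is not literally of this form.) Beam search and job-by-job dynamic programming fit the scheme if they prune using only the information listed above. Local search, and bounds computed from unseen jobs, do not.

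### 3.2. Asking for jobs

Our algorithms will *ask for a job in a set $E$*. The answer is either the unseen job in $E$ of smallest index, which must then be placed, or "none".

This is only a way of describing priorities. Let $E_1,\dots,E_q$ be the sets that would be asked for if the answers kept being "none", where $E_q$ is the whole space. The priority function $-\min\{\ell:\xi\in E_\ell\}$ delivers the same next job, and that job reveals all the preceding answers.

## 4. Probabilistic analysis

### 4.1. The stochastic model

The machines and resources are fixed, the jobs are i.i.d., and $b=n\beta$. Put $\bar v(\lambda)=\mathbb E\,v_\lambda(\xi)$.

**Assumption 4.1.** The costs are bounded. The law of $\xi$ has a bounded density with respect to the product of Lebesgue measure in $(c_1,\dots,c_{m-1},a)$ and some probability measure in $c_m$.

**Assumption 4.2.** There is a vector $\lambda^*\ge0$ with support $T\neq\emptyset$ such that $\bar v_k(\lambda^*)=\beta_k$ for $k\in T$ and $\bar v_k(\lambda^*)<\beta_k$ for $k\notin T$. Moreover, $T\cap R_m=\emptyset$.

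Thus $\lambda^*$ is a strictly complementary solution of the limiting dual problem, and machine $m$ has slack. Spare capacity is also required in [17]; see Assumption 4.4 and Theorem 4.6 there. We write

$$T_i=T\cap R_i,\qquad d_i=|T_i|,\qquad r=|T|,\qquad I=\{i:d_i>0\},\qquad u_i(\xi)=(a_k)_{k\in T_i}.$$

The machines in $I$ are called *binding*.

**Assumption 4.3.** There is a $\kappa\in(0,1)$ with the following property for each $i\in I$. Let $G_i$ be the event that $f_{\lambda^*}(i',\xi)\ge c_m+\kappa$ for all $i'\ne i,m$. Then the measure

$$E\mapsto\mathbb P\big(G_i,\ (f_{\lambda^*}(i,\xi)-c_m,\,u_i(\xi))\in E\big)$$

has density at least $\kappa$ on $\{(t,u):u\in(0,\kappa]^{T_i},\ |t|\le\kappa\|u\|\}$.

Given Assumption 4.2, the other two assumptions hold in the following standard cases.

* *The classical GAP with a density between two positive constants on $[\underline c,\bar c]^m\times[0,1]^m$.* Take $c_m$ near the middle of its range and the costs $c_{i'}$, $i'\ne i,m$, near the top. For small $\kappa$, the value $c_i=c_m+t-\lambda_i^*u$ is then in range.
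* *The Multi-Knapsack Problem with independent uniform $[0,1]$ data.* For small $\kappa$, the profit $\sum_{k\in T}\lambda_k^*u_k-t$ lies in $[0,1]$.

For independent uniform data, Assumption 4.2 holds for instance in the GAP with $0<\beta_1=\dots=\beta_{m-1}<1/(2m)$ and $\beta_m\ge1/2$. It also holds in the Multi-Knapsack Problem with equal $\beta_k\in(0,1/2)$. Both claims follow from symmetry and the intermediate value theorem.

Below, $C$ and $\gamma$ are positive constants that depend only on the model and may change from line to line. We identify $\mathbb R^T$ with the vectors that vanish outside $T$, and write $|y|_T=\sum_{k\in T}|y_k|$. Put

$$h_0=\min\Big\{\frac\kappa4,\ \frac12\min_{k\in T}\lambda_k^*\Big\},\qquad B=\{\lambda\in\mathbb R^T:|\lambda-\lambda^*|\le h_0\}.$$

For $\lambda\in B$ and $i\in I$, describe a job by $t=f_\lambda(i,\xi)-c_m$ and $u=u_i(\xi)$, and let

$$\Gamma_i(\lambda)=G_i\cap\{u\in(0,\kappa]^{T_i},\ |t|\le\kappa\|u\|/2\}.$$

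Replacing $\lambda^*$ by $\lambda$ shears the $(t,u)$-space and moves $t$ by at most $\kappa\|u\|/4$. Hence

$$\text{on }\Gamma_i(\lambda),\text{ the pair }(t,u)\text{ has a density between }\kappa\text{ and }C.\tag{1}$$

For a job in $\Gamma_i(\lambda)$, every machine other than $i$ and $m$ has pseudo-cost at least $c_m+3\kappa/4$. So its best machine is $i$ if $t<0$ and $m$ if $t>0$, and its desirability is $|t|$. It also follows that the sets $\Gamma_i(\lambda)$, $i\in I$, are disjoint.

The next three lemmas are proved in the appendix.

**Lemma 4.4.**

(i) *The function $\bar v$ is Lipschitz, and $(\bar v(\lambda)-\bar v(\lambda'))^\top(\lambda'-\lambda)\ge0$. For $\lambda,\lambda'\in B$ this expression is at least $\gamma|\lambda-\lambda'|^2$.*

(ii) *Let $\lambda\in B$. The $T$-part of a sum of at least $n/2$ independent copies of $v_\lambda(\xi)$ lies in any given unit cube with probability at most $Cn^{-r/2}$.*

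(iii) $\mathbb E\sup_{\lambda\ge0}|V(\lambda)-n\bar v(\lambda)|\le C\sqrt n$.

**Lemma 4.5.** *With probability $1-o(1)$, the following hold for all $\lambda,\lambda'\in B$ and $i\in I$.*

(i) *For all $t,\alpha>0$, at most $C(nt\alpha^{d_i}+\log n)$ jobs have $\rho_\lambda\le t$ and $\|u_i\|\le\alpha$.*

(ii) *For $\log^2n/n\le t\le\kappa^2/4$, at least two jobs have $i_\lambda=i$ and $t/2<\rho_\lambda\le t$.*

(iii) *For $\log^2n/n\le t\le1$, the sum $\sum_jv_{\lambda'}(\xi_j)\mathbf 1\{\rho_\lambda(\xi_j)\le t\}$ is within $C\sqrt{nt\log n}$ of its mean.*

**Lemma 4.6.** *Let the capacities be any vector $b'$ with $|b'-n\beta|\le\sqrt n$. For each $\eta>0$ there is an $M$ such that, for large $n$, the following holds with probability at least $1-\eta$. The problem is feasible, and the $\lambda$-part of every optimal solution of* (D) *satisfies*

$$\lambda\in B,\qquad|\lambda-\lambda^*|\le M/\sqrt n,\qquad|V_k(\lambda)-b'_k|\le|R|\quad(k\in T).\tag{2}$$

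### 4.2. The main result

For $\varepsilon>0$ and $i\in I$, put $N=n\varepsilon$ and

$$K_i=\begin{cases}N^{1/(d_i+2)}&\text{if }W=1,\\ WN&\text{if }W\ge2,\end{cases}\qquad p_i(\varepsilon)=K_iN\varepsilon^{d_i},\qquad\Phi(\varepsilon)=S\prod_{i\in I}\min\{1,p_i(\varepsilon)\}.$$

Let $\varepsilon_n=\varepsilon_n(S,W)$ be the smallest $\varepsilon$ with $\Phi(\varepsilon)\ge1$. Solving for it gives the table in Section 1.

**Theorem 4.7.** *Let Assumptions 4.1–4.3 hold. For each $\eta>0$ there are constants $C_\eta$ and $n_\eta$ such that the following statements hold for all $n\ge n_\eta$ and all $S,W\ge1$ with $n\varepsilon_n\ge(\log n)^{r+7}$.*

(i) *Every class of $S$ informed algorithms of width $W$ has error at least $\varepsilon_n/C_\eta$ with probability at least $1-\eta$.*

(ii) *Some class of $S$ deterministic, uninformed algorithms of width $W$ has error at most $C_\eta\varepsilon_n$ with probability at least $1-\eta$.*

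In Sections 4.3 and 4.4 we compare with $Z_n^{\rm LP}$. Throughout those sections, Assumptions 4.1–4.3 are in force, $n$ is large, and

$$(\log n)^{r+6}/n\le\varepsilon\le n^{-1/(r+2)}.\tag{3}$$

### 4.3. A lower bound for all algorithms

The vector $\lambda_n^*$ depends on every job, so we first restore independence. Conditioning on the optimal dual solution is a familiar device [6,10]. We use it in the form of a change of variables, as in the Kac–Rice formula. Write $\Xi=(\xi_1,\dots,\xi_n)$.

**Lemma 4.8.** *There are product probability measures $\mathbb Q_{\pi,\lambda}$ on instances, indexed by $\lambda\in\mathbb R^T$ and by at most $Cn^r$ patterns $\pi$, with the following properties. Under $\mathbb Q_{\pi,\lambda}$, at most $r$ jobs are special, and their requirements are uniform on $[0,1]^R$. All other jobs have their original law. For every measurable $\varphi\ge0$,*

$$\mathbb E\big[\varphi(\lambda_n^*,\Xi)\,\mathbf 1\{\lambda_n^*\in B\}\big]\le C\sum_\pi\int_B\int\varphi(\lambda,\Xi)\,\mathbb Q_{\pi,\lambda}(\mathrm d\Xi)\,\mathrm d\lambda .$$

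**Proof.** Suppose that $\lambda_n^*\in B$, so that its support is $T$. For each job $j$, let $i'$ be the last machine that attains the minimum pseudo-cost, and eliminate $w_j=f_\lambda(i',\xi_j)$ from the active constraints of (D). Since we are at a vertex, the remaining active constraints include $r$ linearly independent equations in $\lambda\in\mathbb R^T$, of the form

$$c_{ij}=c_{i'j}+\sum_{k\in T_{i'}}\lambda_ka_{kj}-\sum_{k\in T_i}\lambda_ka_{kj}.\tag{4}$$

A *pattern* is a set of $r$ triples $(j,i,i')$ with $i<i'$ in which $i'$ is determined by $j$. There are at most $(nm^2)^r$ patterns. The jobs that occur in a pattern are its special jobs.

Fix a pattern. The $r$ costs on the left of (4) are distinct variables. None of them is a cost on machine $m$, and none occurs on the right. By Assumption 4.1, at the price of a constant factor we may give each special job independent coordinates, with $a$ uniform and $c_1,\dots,c_{m-1}$ uniform on a fixed interval.

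Now hold all coordinates fixed except these $r$ costs. Equations (4) express the costs as an affine function of $\lambda$ whose matrix has entries in $[-1,1]$. Only non-singular matrices contribute. We may therefore integrate over $\lambda$ in place of the costs, with a Jacobian of at most $r!$.

The resulting measure $\mathbb Q_{\pi,\lambda}$ draws all other coordinates as described and then sets the $r$ costs by (4). Each equation involves one job, so the jobs are independent. Summing over the patterns proves the lemma. □

Fix $\lambda\in B$, and a deterministic algorithm that is given $\lambda$ in place of $\lambda_n^*$. Call a job a *core job* if $\rho_\lambda\le\varepsilon$. We will also run the algorithm on instances $\Xi'$ from which some jobs have been deleted. In such a run the indices and the parameters $n$ and $b$ are unchanged, and the run stops when no job is left.

For a partial assignment $\sigma$ of $\Xi'$ and $i\in I$, define the *residual*

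$$s_i(\sigma)=(b_k)_{k\in T_i}-\sum_{\substack{j\text{ not core}\\ i_\lambda(\xi_j)=i}}u_i(\xi_j)-\sum_{\substack{j\text{ core}\\ \sigma(j)=i}}u_i(\xi_j).$$

The first sum includes jobs that have not yet been seen. Call $\sigma$ *ripe* for $i$ if

(a) $s_i(\sigma)\in[0,2]^{T_i}$;

(b) the core jobs that $\sigma$ places on $i$, and whose best machine is not $i$, have total desirability at most $\varepsilon$;

(c) the core jobs of $\Xi'$ that $\sigma$ has not yet placed, and whose best machine is $i$, have total desirability at most $\varepsilon$.

Let $\mathcal C_i(\Xi')$ be the set of residuals $s_i(\sigma)$ of all ripe $\sigma$ that appear in a list during the run on $\Xi'$. If $\Xi'$ violates the bounds of Lemma 4.5(i) at $\lambda$, put $\mathcal C_i(\Xi')=\emptyset$ instead.

**Lemma 4.9.** *For every $\Xi'$ we have $|\mathcal C_i(\Xi')|\le CK_i$.*

**Proof.** We may assume the bounds of Lemma 4.5(i). Then there are at most $CN$ core jobs. Placing a job outside the core does not change a residual, and each core job creates at most $W$ new residuals. This settles the case $W\ge2$.

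Let $W=1$. The assignments in the run form a chain. Let $\sigma'$ and $\sigma''$ be the first and last ripe ones, and let $J$ be the set of core jobs placed on $i$ between them. Then $|\mathcal C_i(\Xi')|\le|J|+1$.

By (a), $\sum_{j\in J}|u_i(\xi_j)|\le2d_i$. By (c) for $\sigma'$ and (b) for $\sigma''$, $\sum_{j\in J}\rho_\lambda(\xi_j)\le2\varepsilon$. So at least half of the jobs in $J$ satisfy both $\rho_\lambda\le8\varepsilon/|J|$ and $\|u_i\|\le8d_i/|J|$. Lemma 4.5(i) now gives

$$|J|\le C\big(N|J|^{-d_i-1}+\log n\big).$$

By (3), this implies $|J|\le CN^{1/(d_i+2)}$. □

**Theorem 4.10.** *For each $\eta>0$ there is a $C'_\eta$ such that, for large $n$, every class $\mathcal A$ of $S$ informed algorithms of width $W$ satisfies*

$$\mathbb P(Z_n^{\mathcal A}-Z_n^{\rm LP}\le\varepsilon)\le\eta+C'_\eta\,\Phi(\varepsilon).$$

**Proof.** By conditioning on the random bits, we may assume that the algorithms are deterministic. Call $(\lambda,\Xi)$ *regular* if (2), with $b'=b$, and Lemma 4.5(i),(ii) hold at $\lambda$. Choose $M$ so that $(\lambda_n^*,\Xi)$ is regular with probability at least $1-\eta$.

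Fix one algorithm, a vector $\lambda\in B$ and a measure $\mathbb Q=\mathbb Q_{\pi,\lambda}$. Let $E$ be the event that $(\lambda,\Xi)$ is regular and that the algorithm, given $\lambda$, returns a feasible $\tau$ with $\operatorname{loss}_\lambda(\tau)\le\varepsilon$. With $I'=\{i\in I:p_i(\varepsilon)<1\}$, we claim that

$$\mathbb Q(E)\le Cn^{-r/2}\prod_{i\in I'}p_i(\varepsilon).\tag{5}$$

The theorem then follows from Lemmas 2.1 and 4.8. Indeed, there are $S$ algorithms and $Cn^r$ patterns, and regularity confines $\lambda$ to a set of volume at most $CM^rn^{-r/2}$.

Suppose that $E$ occurs. Then $\tau$ places every job outside the core on its best machine. Hence $s_i(\tau)$ is the unused capacity on $T_i$. Since $\lambda_k\ge\lambda_k^*/2$, it follows that

$$s_i(\tau)\in[0,C\varepsilon]^{T_i}.\tag{6}$$

By Lemma 4.5(ii) with $t=\varepsilon$, the assignment $\tau$ places at least one core job on each $i\in I$, for otherwise its loss would exceed $\varepsilon$. Call the last such job to be seen the *closing job* of $i$.

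Let $j_1,\dots,j_q$ be the closing jobs of the machines in $I'$, in the order in which they are seen, and let $i_1,\dots,i_q$ be their machines. Let $\Xi^\ell$ be the instance with $j_\ell,\dots,j_q$ deleted.

Fix $\ell$ and write $i=i_\ell$. Deleting jobs that have not yet been selected does not affect earlier selections. So the runs on $\Xi$ and $\Xi^\ell$ agree until just before $j_\ell$ is received. At that moment their common list contains the restriction $\sigma$ of $\tau$ to the jobs seen. The deleted jobs are unseen core jobs, so in both instances

$$s_i(\sigma)=s_i(\tau)+u_i(\xi_{j_\ell}).\tag{7}$$

We check that $\sigma$ is ripe for $i$ in $\Xi^\ell$. Condition (a) follows from (6) and (7), and (b) from the bound on the loss. For (c), note that $j_\ell$ has been deleted and that $\tau$ places no later core job on $i$. Each job counted in (c) therefore contributes at least its desirability to the loss.

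The bounds of Lemma 4.5(i) survive deletion, so $s_i(\sigma)\in\mathcal C_i(\Xi^\ell)$. We conclude that $E$ implies the following events, for some ordering $i_1,\dots,i_q$ of $I'$ and some distinct $j_1,\dots,j_q$.

* $E_0$: the vector $V(\lambda)$ computed from $\Xi^1$ is within $|R|+m$ of $b$ in each coordinate of $T$.
* $E_\ell$, for $1\le\ell\le q$: job $j_\ell$ is a core job, and $u_{i_\ell}(\xi_{j_\ell})$ is within $C\varepsilon$ of a point of $\mathcal C_{i_\ell}(\Xi^\ell)$.

(If $q=0$, read $\Xi^1=\Xi$.) Now fix the ordering and the indices. Lemma 4.4(ii) gives $\mathbb Q(E_0)\le Cn^{-r/2}$. The events $E_0,\dots,E_{\ell-1}$ are determined by $\Xi^\ell$, and $\xi_{j_\ell}$ is independent of $\Xi^\ell$. By Lemma 4.9 and Assumption 4.1, with $i=i_\ell$,

$$\mathbb Q(E_\ell\mid\Xi^\ell)\le\begin{cases}CK_i\varepsilon^{d_i}&\text{if }j_\ell\text{ is special},\\ CK_i\varepsilon^{d_i+1}&\text{otherwise.}\end{cases}$$

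The extra factor $\varepsilon$ arises because a core job has two pseudo-costs within $\varepsilon$ of each other. The sum of these bounds over $j_\ell$ is at most $CK_i\varepsilon^{d_i}(r+N)\le Cp_i(\varepsilon)$. Multiplying them, and summing over the indices and the at most $m!$ orderings, proves (5). □

### 4.4. A class of algorithms that attains the bound

The algorithms have two phases. The first finds almost optimal multipliers without misplacing a single job. Updating prices on a geometric schedule is a known technique in on-line linear programming [1]. Here the schedule runs over desirabilities.

Let $b'$ be obtained from $b$ by subtracting $\log^3n$ from each coordinate in $T$. Put $h_\ell=2^{-\ell}h_0$.

**Phase I**

*Step* 0: Set $\ell=0$ and $\lambda^0=\lambda^*$.

*Step* 1: Ask for jobs with $\rho_{\lambda^\ell}>h_\ell$ and $i_{\lambda^\ell}\ne m$ until none is left. Place each on its best machine.

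*Step* 2: Choose $\lambda^{\ell+1}$ to minimize $|V^\ell(\lambda)-b'|_T$ over $\lambda\in\mathbb R^T$ with $|\lambda-\lambda^\ell|\le h_\ell/2$, where

$$V^\ell(\lambda)=\sum_{j:\ \rho_{\lambda^\ell}(\xi_j)>h_\ell}v_{\lambda^\ell}(\xi_j)+n\,\mathbb E_\xi\big[v_\lambda(\xi)\mathbf 1\{\rho_{\lambda^\ell}(\xi)\le h_\ell\}\big].$$

Increase $\ell$ by one. If $h_\ell\ge\log^2n/n$, go to Step 1.

*Step* 3: Set $\hat\lambda=\lambda^\ell$. Ask for jobs with $i_{\hat\lambda}\ne m$ until none is left. Place each on its best machine.

Step 2 uses only jobs already seen, because jobs with best machine $m$ contribute nothing to the coordinates in $T$.

**Lemma 4.11.**

(i) *We have $\hat\lambda\in B$. Phase I places exactly the jobs with $i_{\hat\lambda}\ne m$, each on machine $i_{\hat\lambda}$. Given the course of Phase I, the unseen jobs are independent, with the law of $\xi$ conditioned on $i_{\hat\lambda}(\xi)=m$.*

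(ii) *With probability $1-o(1)$, at least $\gamma n$ jobs are unseen, and $b_k-V_k(\hat\lambda)=\log^3n+O(\log^{3/2}n)$ for $k\in T$.*

(iii) *With probability $1-o(1)$, $b_k-V_k(\hat\lambda)\ge\gamma n$ for $k\notin T$.*

**Proof.** Every iterate after $\lambda^\ell$ is within $h_\ell$ of it. So all iterates lie in $B$, and by Lemma 2.2 the best machine of a job asked for in Step 1 never changes afterwards. Every set asked for thus lies in $\{i_{\hat\lambda}\ne m\}$, and Step 3 exhausts this set. A given course of Phase I therefore occurs exactly when the seen jobs have their recorded values and all other jobs have $i_{\hat\lambda}=m$. This proves (i).

Let $\tilde\lambda$ be an optimal vector of multipliers for the capacities $b'$. By Lemma 4.6, $\tilde\lambda\to\lambda^*$ in probability, and with probability $1-o(1)$ we have $\tilde\lambda\in B$ and $|V(\tilde\lambda)-b'|_T\le C$. Assume this, together with $|\tilde\lambda-\lambda^*|\le h_0/2$ and Lemma 4.5(iii). We show by induction that $|\tilde\lambda-\lambda^\ell|\le h_\ell/2$.

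Put $e_\ell=\sqrt{nh_\ell\log n}$. On the ball in Step 2, Lemmas 2.2 and 4.5(iii) show that $|V^\ell(\lambda)-V(\lambda)|\le Ce_\ell$, and that $V^\ell(\lambda)-n\bar v(\lambda)$ does not depend on $\lambda$. Since $\tilde\lambda$ lies in this ball,

$$|V^\ell(\lambda^{\ell+1})-b'|_T\le|V^\ell(\tilde\lambda)-b'|_T\le Ce_\ell.\tag{8}$$

Hence $n|\bar v(\lambda^{\ell+1})-\bar v(\tilde\lambda)|_T\le Ce_\ell$. Lemma 4.4(i) yields

$$|\lambda^{\ell+1}-\tilde\lambda|\le Ce_\ell/n\le Ch_\ell/\sqrt{\log n}\le h_{\ell+1}/2,$$

which completes the induction.

In the last round $e_\ell=O(\log^{3/2}n)$, so (8) gives the estimate in (ii). The induction also shows that $\hat\lambda\to\lambda^*$ in probability. Assumption 4.2 and Lemma 4.4(i),(iii) then give (iii). Finally, by (1), with probability $1-o(1)$ at least $\gamma n$ jobs have $i_{\lambda^*}=m$ and $\rho_{\lambda^*}\ge\kappa^2/8$. By Lemma 2.2 and part (i), they remain unseen. □

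Phase II fills the binding machines one after another. Using subset sums of jobs with small reduced cost for this purpose goes back to Lueker [12] and Dyer and Frieze [10,11]. The task here is to generate enough sums within the permitted width.

Let positive integers $S_i\le n^r$ $(i\in I)$ and $W\le n^r$ be given. Fix $i\in I$, write $d=d_i$, and put

$$\alpha=\kappa/4,\qquad F=\lceil\log^3n/\alpha\rceil,\qquad L=\lceil2r\log_2n\rceil,\qquad W'=\max\{1,\lfloor W/2\rfloor\}.$$

For a small constant $\gamma_1>0$, let $H=\lfloor\gamma_1N^{1/(d+2)}\rfloor$ if $W=1$, and $H=\lfloor\gamma_1N\rfloor$ if $W\ge2$. We define the following *pools* of jobs in $\Gamma_i(\hat\lambda)$.

| Pool | Reduced cost $t$ on machine $i$ | Requirements $u$ |
|---|---|---|
| Filling ($10^d$ pools) | $(0,\log^4n/n]$ | one of the cubes of side $\alpha/10$ that partition $[\alpha/2,3\alpha/2]^d$ |
| Shifting | $(0,\varepsilon/L]$ | $[\alpha/(2L),\alpha/L]^d$ |
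| Stepping, if $W=1$ | $(0,\varepsilon/H]$ | $[\alpha/(2H),\alpha/H]^d$ |
| Stepping, if $W\ge2$ | $(\varepsilon/4,\varepsilon/2]$ | $[\alpha/2,\alpha]^d$ |
| Closing | $(\varepsilon/2,\varepsilon]$ | $[\alpha/2,4\alpha]^d$ |

On each of these boxes $t/\|u\|=O(\varepsilon)$, so (1) applies throughout. By (3), $\log^4n/n<\varepsilon/4$ and $H>2L$, so the pools are disjoint. All their jobs have best machine $m$ and are unseen after Phase I.

Fix $S_iW'$ distinct subsets of $\{1,\dots,L\}$, and divide them into $S_i$ blocks of $W'$ subsets. A member of our class is specified by one block for each $i\in I$, so the class has $\prod_iS_i$ members. The *room* of an assignment is its unused capacity on $T_i$.

**Phase II (for machine $i$)**

*Step* 1: Let $s^0$ be the present room, and let $s^\ell=s^0+(\ell/F)(3\alpha\mathbf 1-s^0)$. For $\ell=1,\dots,F$, ask for a job from the filling pool whose cube contains the present room minus $s^\ell$, and place it on $i$.

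*Step* 2: Ask for $L$ shifting jobs. For each subset $A$ in the chosen block, form a *base* assignment that places the shifting jobs numbered by $A$ on $i$ and the others on $m$.

*Step* 3: Ask for a stepping job.

* If $W=1$, place it on $i$. The resulting assignment is the only *trial*.
* If $W\ge2$, discard the old trials and extend each base in two ways. Placing the job on $m$ gives the new base, and placing it on $i$ gives a trial.

*Step* 4: Ask for a job from the closing pool such that $s-u\in[0,\varepsilon]^d$ for the room $s$ of some trial. If there is one, keep only such a trial, place the job on $i$, and proceed to the next machine. Otherwise go to Step 3, unless $H$ stepping jobs have been used.

A member that cannot continue finishes arbitrarily. A member that completes all binding machines places the remaining jobs on $m$. The list never has more than $W$ elements.

**Theorem 4.12.** *There is a constant $C_0$, and for each $\eta>0$ a constant $M\ge1$, with the following property for large $n$. If $W$ and $S_i$ $(i\in I)$ are positive integers with $S_ip_i(\varepsilon)\ge M$ for all $i\in I$, then some class $\mathcal A$ of at most $\prod_iS_i$ deterministic, uninformed algorithms of width $W$ satisfies*

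$$\mathbb P(Z_n^{\mathcal A}-Z_n^{\rm LP}\le C_0\varepsilon)\ge1-\eta .$$

**Proof.** If $S_i$ or $W$ exceeds $n^r$, replace it by $n^r$. The hypothesis survives, because $n^rN\varepsilon^{d_i}\ge N\ge M$. We use the class just defined.

*The pools are large enough.* Condition on a course of Phase I that satisfies Lemma 4.11(ii). By (1), the expected sizes of the pools are at least

* $\gamma\log^4n$ for each filling pool;
* $\gamma N/L^{d+1}$ for the shifting pool;
* $\gamma N/H^{d+1}$ for the stepping pool if $W=1$, and $\gamma N$ if $W\ge2$;
* $\gamma N$ for the closing pool.

The first two are of larger order than $F$ and $L$, respectively. The third is at least $2H$ if $\gamma_1$ is small. By Chernoff's bound, with probability $1-o(1)$ the pools contain at least $F$, $L$, $H$ and $\gamma N$ jobs. Condition also on which jobs lie in which pools, with these sizes attained. The jobs remain independent. By (1), each requirement vector has a density within constant factors of the uniform density on its box.

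*The filling step.* We have $s^{\ell-1}-s^\ell=\alpha\mathbf 1+o(1)$. Suppose that the room is within $\alpha/10$ of $s^{\ell-1}$ in the maximum norm. Then the room minus $s^\ell$ lies in $[\alpha/2,3\alpha/2]^d$, and the job received brings the room within $\alpha/10$ of $s^\ell$. So Step 1 ends with a room $\bar s\in[2.9\alpha,3.1\alpha]^d$.

*The trials.* Let $y_1,\dots,y_L$ and $z_1,\dots,z_H$ be the requirements of the first jobs in the shifting and stepping pools. These vectors and $\bar s$ are the same for all members, whatever happened on other machines. The possible rooms of the trials are

$$s(A,h)=\bar s-\sum_{\ell\in A}y_\ell-\begin{cases}z_1+\dots+z_h&\text{if }W=1,\\ z_h&\text{if }W\ge2,\end{cases}$$

where $A$ is one of the $S_iW'$ subsets and $1\le h\le H$. Their number is $P=S_iW'H\ge\gamma S_iK_i$. They lie in $[0.9\alpha,3.1\alpha]^d$, so the windows $s(A,h)-[0,\varepsilon]^d$ lie in the box of the closing pool. Let $U$ be the union of the windows. If some job in the closing pool has $u\in U$, then some block completes machine $i$.

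The difference of the rooms for two distinct pairs $(A,h)$ contains some $y_\ell$ or $z_h$ with coefficient $\pm1$. Each of these independent vectors has density at most $CN^{d/(d+2)}$. So two given windows meet with probability at most $CN^{d/(d+2)}\varepsilon^d$. If $g(u)$ counts the windows that contain $u$, then

$$\int g=P\varepsilon^d,\qquad\mathbb E\int g^2\le P\varepsilon^d+CP^2N^{d/(d+2)}\varepsilon^{2d}.$$

The Cauchy–Schwarz inequality gives $\operatorname{vol}U\ge(\int g)^2/\int g^2$. The closing pool is independent of $U$. Hence the probability that it misses $U$ is at most

$$\mathbb E\,e^{-\gamma N\operatorname{vol}U}\le\mathbb E\frac1{\gamma N\operatorname{vol}U}\le\frac C{PN\varepsilon^d}+CN^{-2/(d+2)}\le\frac CM+o(1).$$

For large $M$, with probability at least $1-\eta/2$ every binding machine has a successful block. The member that uses all these blocks completes Phase II.

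*Feasibility and cost.* The solution of this member respects the capacities in $T$. It differs from the assignment $i_{\hat\lambda}$ in $O(F+L+N)=o(n)$ jobs. By Lemma 4.11(iii), it also respects the other capacities, except on an event of probability $o(1)$.

Its reduced costs at $\hat\lambda$ total at most $F\log^4n/n+3\varepsilon$ per binding machine. This is $O(\varepsilon)$ by (3). It leaves at most $\varepsilon$ unused of each resource in $T$. So its loss is at most $C_0\varepsilon$, and Lemma 2.1 completes the proof. □

### 4.5. The optimal error and exact solutions

Apply Theorem 4.12 with $W=1$, $S_i=n^r$ and $\varepsilon=(\log n)^{r+6}/n$. Since $\eta$ is arbitrary, we obtain

$$\mathbb P\big(Z_n-Z_n^{\rm LP}\le C_0(\log n)^{r+6}/n\big)\to1.\tag{9}$$

This is weaker than the gap bounds in [10–12] for uniform data, but it holds in our model and suffices here.

**Proof of Theorem 4.7.** By continuity, $\Phi(\varepsilon_n)=1$. By minimality, $p_i(\varepsilon_n)\le1$ for some $i$. All $p_i$ are at least 1 at $n^{-1/(r+1)}$, so $\varepsilon_n\le n^{-1/(r+1)}$. Every fixed positive multiple of $\varepsilon_n$ therefore satisfies (3) for large $n$. Note also that $p_i(\varepsilon)/\varepsilon$ is increasing.

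(i) These facts give $\Phi(\theta\varepsilon_n)\le\theta$ for $0<\theta<1$. By (9), an error below $\theta\varepsilon_n/2$ implies $Z_n^{\mathcal A}-Z_n^{\rm LP}\le\theta\varepsilon_n$, except on an event of probability $o(1)$. By Theorem 4.10, such an error has probability at most $\eta/2+C'_{\eta/2}\theta+o(1)$. Choose $\theta$ small.

(ii) Put $S_i=\lfloor1/\min\{1,p_i(\varepsilon_n)\}\rfloor$. Then $\prod_iS_i\le S$ and $S_ip_i(\varepsilon_n)\ge1/2$. Apply Theorem 4.12 with $\varepsilon=2M\varepsilon_n$, and use $Z_n\ge Z_n^{\rm LP}$. □

**Corollary 4.13.** *Let Assumptions 4.1–4.3 hold. If classes of $S=S(n)$ informed algorithms of width $W=W(n)$ find an optimal solution with probability bounded away from zero, then for large $n$*

$$SW^{|I|}\ge n^r/(\log n)^C.$$

**Proof.** Take $\varepsilon=(\log n)^{r+7}/n$. By (9) and Theorem 4.10, $\Phi(\varepsilon)$ is bounded away from zero. On the other hand, $\Phi(\varepsilon)\le SW^{|I|}N^{2|I|+r}n^{-r}$. □

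In particular, a dynamic program of the form in Section 3.1 needs $n^{r-o(1)}$ states to solve the random Multi-Knapsack Problem with $r$ binding constraints. This holds however it adapts its order of the items, and even if it knows the optimal dual multipliers.

## 5. Summary

We have found the optimal additive error of greedy algorithms for the random GAP, under strict complementarity, density bounds and the presence of a slack machine. With one resource per machine it is of order $n^{-4/7}$, for every fixed number of machines. We have also determined how the error falls with the size of a class and with the number of partial solutions kept, down to $(\log n)^{r+7}/n$.

The results hold in probability, and the algorithms that attain them use the distribution of the jobs. Two cases are not covered: instances in which every machine is binding, and the best member of an infinite class, such as the one obtained in [17] by optimizing over all multipliers.

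## Appendix

The desirability of a job equals $|f_\lambda(i',\xi)-f_\lambda(i'',\xi)|$ for some $i'<i''$. Integrating first over $c_{i'}$ and using Assumption 4.1, we find that for every interval $J$ of length $t$, every $\lambda\ge0$ and every $i\in I$,

$$\mathbb P\big(\rho_\lambda(\xi)\in J,\ \|u_i(\xi)\|\le\alpha\big)\le Ct\alpha^{d_i}.\tag{A.1}$$

**Proof of Lemma 4.4.** (i) Lemma 2.2 and (A.1) show that $\bar v$ is Lipschitz. Put $\delta=\lambda'-\lambda$. Adding the inequalities that express the optimality of $i_\lambda(\xi)$ and $i_{\lambda'}(\xi)$ gives $(v_\lambda(\xi)-v_{\lambda'}(\xi))^\top\delta\ge0$ for every job.

Now let $\lambda,\lambda'\in B$, and let $\delta_i$ be the $T_i$-part of $\delta$. A job in $\Gamma_i(\lambda)$ switches between $i$ and $m$ when $t$ lies strictly between $0$ and $-\delta_i^\top u$. It then contributes $|\delta_i^\top u|$ to the expression above. Since $|\delta_i^\top u|\le\kappa\|u\|/2$, property (1) gives

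$$(\bar v(\lambda)-\bar v(\lambda'))^\top\delta\ge\kappa\sum_{i\in I}\int_{(0,\kappa]^{T_i}}(\delta_i^\top u)^2\,\mathrm du\ge\gamma|\delta|^2 .$$

(ii) Let $\nu_i$ be the uniform law on $[\kappa/2,\kappa]^{T_i}$, extended by zero to $\mathbb R^T$. Applying (1) with $-\kappa^2/4<t<0$ shows that the law of the $T$-part of $v_\lambda(\xi)$ dominates $\gamma\sum_{i\in I}\nu_i$. It is therefore a mixture of the $\nu_i$ and one further law.

Except with exponentially small probability, at least $\gamma n$ summands come from each $\nu_i$. Given the choice of components, these summands contribute independently to each coordinate a sum of at least $\gamma n$ independent uniform variables. Such a sum has density at most $C/\sqrt n$. The claim follows.

(iii) We use the following standard bound [19, Sections 2.6 and 2.14]. If $|g|\le1$ and $\mathcal E$ is the class of intersections of a fixed number of open or closed half-spaces in a fixed dimension, then

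$$\mathbb E\sup_{E\in\mathcal E}\Big|\sum_j(g\mathbf 1_E)(\xi_j)-n\,\mathbb E(g\mathbf 1_E)(\xi)\Big|\le C\sqrt n .$$

The $k$th coordinate of $v_\lambda$ has the form $g\mathbf 1_E$, with $g=a_k$ and $m-1$ half-spaces. □

**Proof of Lemma 4.5.** Desirabilities are bounded for $\lambda\in B$, and requirements are at most 1. So we may restrict all parameters to a bounded set.

For fixed parameters, (A.1) bounds the mean in (i) by $Cnt\alpha^{d_i}$, and the variance of each coordinate in (iii) by $Cnt$. By (1), the mean of the count in (ii) is at least $\gamma nt\ge\gamma\log^2n$. Bernstein's inequality shows that (i) and (iii) hold, and that the count in (ii) is at least half its mean, except with probability $n^{-A}$. Here $A$ can be made as large as we wish by increasing $C$. Hence these statements hold simultaneously on a grid of parameters of mesh $1/n$.

Now move arbitrary parameters to an adjacent grid point, rounding $t$ and $\alpha$ upwards. This changes the bounds in (i) and (iii) by at most a constant factor, and rounding $\alpha$ upwards can only increase the count in (i). By Lemma 2.2, the other changes affect the contribution of a job only if its desirability at one of the grid multipliers is within $C/n$ of $0$, $t/2$ or $t$. By (A.1) and the same union bound, there are $O(\log n)$ such jobs at every grid point. An error of $O(\log n)$ is absorbed in each of the three statements. □

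**Proof of Lemma 4.6.** Place every job on its best machine under $\lambda^*$. With probability $1-o(1)$, this leaves at least $\gamma n$ of each resource outside $T$ unused, and exceeds the capacities in $T$ by at most $n^{3/5}$. By (1), with probability $1-o(1)$ each binding machine $i$ holds at least $\gamma n$ jobs with $u_i\in[\kappa/2,\kappa]^{T_i}$. Moving $\lceil n^{2/3}\rceil$ of them from each binding machine to $m$ gives a feasible solution.

Almost surely, for every $\lambda$ at most $|R|$ jobs have $\rho_\lambda=0$. Indeed, choose $|R|+1$ jobs and a pair of machines $i<i'$ for each. Given all other data, these ties force the $|R|+1$ costs $c_{ij}$ into the image of an affine map on $\mathbb R^R$, which is a null set.

Let $\lambda$ be optimal, and let $y$ be the load vector of an optimal solution of the relaxation. By complementary slackness and the bound on the number of ties,

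$$y\le b',\qquad\lambda^\top(b'-y)=0,\qquad\|y-V(\lambda)\|\le|R|.\tag{A.2}$$

Put $e=\bar v(\lambda)-\beta+(b'-y)/n$. By Lemma 4.4(iii), $\sqrt n\,|e|$ is bounded in probability, uniformly over the optimal $\lambda$.

Write $\delta=\lambda-\lambda^*=\delta'+\delta''$, where $\delta'$ is supported on $T$ and $\delta''\ge0$ is supported outside $T$. Let $\Delta(\delta)=(\bar v(\lambda^*)-\bar v(\lambda^*+\delta))^\top\delta\ge0$. Since $(b'-y)^\top\delta\le0$ by (A.2),

$$\Delta(\delta)+(\beta-\bar v(\lambda^*))^\top\delta=(\beta-\bar v(\lambda))^\top\delta\le|e||\delta| .$$

By Assumption 4.2, the second term on the left is at least $\gamma|\delta''|$. Therefore

$$\Delta(\delta)\le|e||\delta|,\qquad|\delta''|\le C|e||\delta|.\tag{A.3}$$

Suppose first that $|\delta|\le h_0$. For small $|e|$, Lemma 4.4(i) and (A.3) give

$$\Delta(\delta)\ge\Delta(\delta')-C|\delta||\delta''|\ge\gamma|\delta|^2,$$

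and so $|\delta|\le C|e|$.

If $|\delta|>h_0$, put $\theta=h_0/|\delta|$. The monotonicity in Lemma 4.4(i) gives $\Delta(\theta\delta)\le\theta\Delta(\delta)$, so (A.3) also holds for $\theta\delta$. The previous argument then yields $h_0\le C|e|$, which is false for small $|e|$.

Thus $|\lambda-\lambda^*|\le M/\sqrt n$ with the required probability. For large $n$ it follows that $y_k<b'_k$, and hence $\lambda_k=0$, for $k\notin T$. For $k\in T$ it follows that $\lambda_k>0$, and hence $y_k=b'_k$. Together with (A.2), this proves (2). □
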